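\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Hm}{\mathcal{H}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\bd}{bd}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{The Envelope Formula for Generalized Multi-Source Weber Problems: Sharp Thresholds and Universality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines when the optimality conditions of a generalized multi-source Weber problem give the rate of change of its optimal value as the targets are translated. We allow any convex dynamics in $\R^d$, any number of facilities, and nonconvex targets. We first prove that this envelope formula holds almost everywhere along every absolutely continuous motion, for all optimal solutions and multipliers at once, in two cases: the targets have $C^{d-1}$ boundaries, or $d\le3$ and their minimal time functions are differences of convex (DC) functions. Next, we show that both thresholds are sharp. Beyond either of them, every Lipschitz function on an interval is, up to a constant, an optimal value function. We then obtain the corresponding thresholds for general nonlinear and DC programs. In particular, every Lipschitz function of $p$ parameters is the value function of a DC program in $n$ variables if and only if $n\ge2p+1$.
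\end{abstract}

\section{Introduction}

The Fermat--Torricelli problem has an old mechanical solution, the Varignon frame. Each demand point pulls on the facility through a string, and the facility comes to rest where the forces balance. The same picture predicts the sensitivity of the problem: if the demand points move, the optimal cost should change by the work done against these forces. In optimization, an identity of this type is called an \emph{envelope formula}.

Long, Nam, Tai and Tammer \cite{LNTT} recently studied a much more general model. It has $k$ facilities and compact, possibly nonconvex, target sets, and its travel costs are minimal time functions. They proved that solutions exist, that the optimal value is Lipschitz continuous in the targets, and that the solution mappings have certain semicontinuity properties; see \cite{HLNY} for related results. This leaves open whether the optimal value is any better than Lipschitz, and whether the forces still govern its variation. The difficulty is that the objective is nonconvex and nonsmooth, and neither the solutions nor the forces need be unique.

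General sensitivity theory does not settle these questions. The envelope theorems of Milgrom and Segal \cite{MS} use differentiability in the parameter, together with a fixed choice set or a saddle point. Estimates of Gauvin--Dubeau type \cite{GD} enclose the subgradients of the value in a set of multipliers, but do not say that a given multiplier is correct. Genericity theorems such as that of Spingarn and Rockafellar \cite{SR} discard a null set of parameters, which may contain the whole motion. The closest results are those of Pauwels \cite{Pa} and of Bolte, Pauwels and Traor\'e \cite{BPT}, who prove envelope formulas along all paths for data definable in an o-minimal structure. Pauwels also gives a nondefinable counterexample, with a path differentiable objective and a value function that is linear on $[0,1]$.

We answer both questions for translations of the targets, without any definability assumption. The main result, Theorem~\ref{main}, is the following dichotomy. It holds for every dynamics set in $\R^d$, $d\ge2$, and every $k$.
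\begin{itemize}
\item The envelope formula holds for targets with $C^{d-1}$ boundaries, and $C^{d-2,1}$ suffices when $d\ge3$. For $d\le3$ it also holds whenever the minimal time functions are DC. This covers points, convex sets, $C^{1,1}$ bodies and their finite unions.
\item For $C^{d-2,\alpha}$ targets with $\alpha<1$ and $d\ge3$, and for DC minimal time functions with $d\ge4$, the optimal value along a straight motion can be any prescribed Lipschitz function plus a constant. In these classes, no regularity beyond the Lipschitz continuity proved in \cite{LNTT} is available along segments.
\end{itemize}
The method is not tied to location problems. For nonlinear programs in $n$ variables under the Mangasarian--Fromovitz condition, the threshold is $n-1$ derivatives of the constraints (Theorem~\ref{nlp}). For DC programs, the formula holds in general exactly when $n\le2$, and all Lipschitz functions of $p$ parameters are value functions exactly when $n\ge2p+1$ (Theorem~\ref{dcp}).

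The positive results rest on two transversality theorems for paths that have no smoothness beyond absolute continuity. Their proofs adapt known tools from Morse--Sard theory: Morse's decomposition \cite{Morse}, in the parametric form used by Moreira \cite{Moreira}, and the density argument of Bates \cite{Bates}. In the DC case we use Minty's parametrization \cite{Minty}. The threshold $n=2$ parallels the Morse--Sard theorem for DC functions in the plane; see \cite{PaZ}. The negative results build on the examples of Whitney \cite{Whitney} and Kaufman \cite{Kaufman}.

Section~\ref{pre} sets up the problem, and Section~\ref{aux} gathers technical lemmas. The transversality theorems are proved in Section~\ref{trans} and applied to the Weber problem in Section~\ref{env}. Section~\ref{univ} constructs problems with a prescribed optimal value and completes the dichotomy. Section~\ref{prog} treats nonlinear and DC programs, and Section~\ref{concl} concludes.

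All norms are Euclidean, $\B[a;r]$ is a closed ball, and $t_+=\max\{t,0\}$. We write $\Hm^s$ for the unnormalized $s$-dimensional Hausdorff outer measure. The symbol $\partial$ denotes the Clarke subdifferential \cite{Clarke}, which is the usual subdifferential for convex functions. A \emph{path} is an absolutely continuous mapping defined on $[0,1]$.

\section{Preliminaries}\label{pre}

Let $d\ge2$, and let the \emph{dynamics set} $F\subset\R^d$ be compact and convex with $0\in\operatorname{int}F$. Let $F^\circ$ be its polar, $\|F\|=\max_{f\in F}\|f\|$, and $\sigma_F(v)=\max_{f\in F}\la v,f\ra$. A \emph{target} is a nonempty compact set $\Omega\subset\R^d$. Its \emph{minimal time function} is
\[
T_F(x,\Omega)=\min\{t\ge0\mid (x+tF)\cap\Omega\ne\emptyset\}.
\]
This function is $\|F^\circ\|$-Lipschitz and satisfies $\dist(x,\Omega)\le\|F\|\,T_F(x,\Omega)$; see \cite[Section~3]{LNTT}.

Fix targets $\Omega^i$, $i\in I=\{1,\dots,m\}$, and put $T_i=T_F(\cdot,\Omega^i)$ and $J_k=\{1,\dots,k\}$. For $a=(a^1,\dots,a^m)\in\R^{dm}$, the generalized multi-source Weber problem with targets $\Omega^i+a^i$ has the optimal value
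\begin{equation}\label{V}
V(a)=\min_{x\in\R^{dk}}\ \sum_{i\in I}\min_{j\in J_k}T_i(x^j-a^i).
\end{equation}
By \cite[Theorems 4.1 and 5.5]{LNTT}, the minimum is attained and $V$ is Lipschitz continuous. (For $k\ge m$ this is trivial, since $V=0$.)

\begin{definition}
A pair $(x,\pi)$, with $x\in\R^{dk}$ and $\pi:I\to J_k$, is \emph{optimal} at $a$ if $\sum_iT_i(x^{\pi(i)}-a^i)=V(a)$. A vector $\xi=(\xi^1,\dots,\xi^m)$ is an \emph{equilibrium} at $a$ if, for some optimal pair,
\begin{equation}\label{equil}
-\xi^i\in\partial T_i(x^{\pi(i)}-a^i)\quad(i\in I),\qquad \sum_{i\in\pi^{-1}(j)}\xi^i=0\quad(j\in J_k).
\end{equation}
The set of equilibria at $a$ is denoted by $\Xi(a)$.
\end{definition}

For point targets and the Euclidean distance, the vectors $\xi^i$ are the forces in the Varignon frame.

\begin{definition}
Let $v:\R^p\to\R$ be locally Lipschitz and let $D:\R^p\rightrightarrows\R^p$. The \emph{envelope formula holds} for $(v,D)$ if, for every path $a(\cdot)$ and almost every $t$,
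\begin{equation}\label{EF}
\frac{d}{dt}v(a(t))=\la\xi,\dot a(t)\ra\quad\text{for all }\xi\in D(a(t)).
\end{equation}
A time $t\in(0,1)$ is \emph{exceptional} if $\dot a(t)$ exists and some $\xi\in D(a(t))$ fails to satisfy
\begin{equation}\label{super}
v(a(t+\tau))\le v(a(t))+\tau\la\xi,\dot a(t)\ra+o(|\tau|)\quad\text{as }\tau\to0.
\end{equation}
\end{definition}

\begin{remark}\label{null}
In \eqref{super}, $\tau$ takes both signs. Hence \eqref{super} implies \eqref{EF} wherever the absolutely continuous function $v\circ a$ is differentiable. The envelope formula therefore holds if every path has a Lebesgue null set of exceptional times. When $D$ is locally bounded with nonempty values and a closed graph, the formula says that $D$ is a conservative field for $v$ in the sense of Bolte and Pauwels \cite{BP}.
\end{remark}

\begin{example}
Let $k=1$, $m=2$ and $F=\Omega^1=\Omega^2=\B[0;1]$. Then $V(a)=(\|a^1-a^2\|-2)_+$. If the balls touch, then $V$ is not differentiable at $a$, and $\Xi(a)=\{\lambda(e,-e)\mid0\le\lambda\le1\}$ with $e=(a^1-a^2)/2$. Along a path on which the balls keep touching, \eqref{EF} holds for all these equilibria. Thus \eqref{EF} says more than a statement about almost every $a$.
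\end{example}

\begin{definition}
A mapping is \emph{$1$-smooth} if it is $C^1$. For $\gamma=r+\alpha$, with $r\ge1$ an integer and $0<\alpha\le1$, it is \emph{$\gamma$-smooth} if it is locally of class $C^{r,\alpha}$. A target is \emph{$\gamma$-smooth} if it equals $\{\varphi\le0\}$, where $\varphi:\R^d\to\R$ is $\gamma$-smooth and $\nabla\varphi\neq0$ on $\{\varphi=0\}$. A function is \emph{DC} if it is the difference of two finite convex functions.
\end{definition}

Every $C^r$ mapping is $r$-smooth. The class of $\gamma$-smooth mappings is preserved by composition and by the implicit function theorem. We also use Clarke's \emph{gradient formula} \cite[Theorem~2.5.1]{Clarke}: if $v$ is locally Lipschitz and $N$ is a null set, then $\partial v(z)$ is the convex hull of all limits of $\nabla v(z_l)$ with $z_l\to z$ and $z_l\notin N$.

\section{Auxiliary results}\label{aux}

We begin with the basic properties of equilibria and the consequences of the envelope formula.

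\begin{lemma}\label{Xi}
The mapping $\Xi$ is bounded, has nonempty values, and has a closed graph.
\end{lemma}

\begin{proof}
Boundedness follows from $\|\xi^i\|\le\|F^\circ\|$. If $(x,\pi)$ is optimal, then $x^j$ minimizes $\sum_{i\in\pi^{-1}(j)}T_i(\cdot-a^i)$. The Fermat rule and the sum rule then give \eqref{equil}.

Let $a_l\to a$ and $\xi_l\to\xi$, where $\xi_l\in\Xi(a_l)$ comes from an optimal pair $(x_l,\pi_l)$. Passing to a subsequence, assume $\pi_l=\pi$. The points $x_l^j$ with $j\in\pi(I)$ are bounded, since $V(a_l)$ is bounded. The other points may be replaced by $0$. A cluster point $x$ of $(x_l)$ gives an optimal pair at $a$, and \eqref{equil} passes to the limit.
\end{proof}

\begin{lemma}\label{conseq}
Suppose that the envelope formula holds for $(V,\Xi)$.
\begin{enumerate}[{\rm(a)}]
\item For every path and every choice of $\xi(t)\in\Xi(a(t))$,
\[
V(a(1))-V(a(0))=\int_0^1\la\xi(t),\dot a(t)\ra\,dt.
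\]
\item If $A:\R^p\to\R^{dm}$ is linear and $u=V\circ A$, then $\partial u(\theta)=A^\top\Xi(A\theta)=\{\nabla u(\theta)\}$ for almost every $\theta$. In particular, for almost every $a$ the equilibrium is unique and $V$ is strictly differentiable.
\end{enumerate}
\end{lemma}

\begin{proof}
Integrating \eqref{EF} gives (a). For (b) we follow \cite{BP}. Put $D(\theta)=A^\top\Xi(A\theta)$. By Lemma~\ref{Xi}, $D$ is bounded and has a closed graph, so the maximum and minimum of each coordinate over $D(\theta)$ are Borel functions. By \eqref{EF}, both equal the corresponding partial derivative of $u$ almost everywhere on each line in that coordinate direction. Fubini's theorem gives $D=\{\nabla u\}$ almost everywhere. The gradient formula then gives $\partial u\subset\conv D$ everywhere.
\end{proof}

The next two lemmas concern smooth targets. They are in the spirit of the semiconcavity results of Cannarsa and Sinestrari \cite{CS}.

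\begin{lemma}\label{C1}
Let $\Omega=\{\varphi\le0\}$ be a $1$-smooth target, $T=T_F(\cdot,\Omega)$, $z,h\in\R^d$ and $\zeta\in\partial T(z)$. If $z\in\bd\Omega$, assume that $\la\nabla\varphi(z),h\ra=0$. Then
\[
T(z+\tau h)\le T(z)+\tau\la\zeta,h\ra+o(|\tau|)\quad\text{as }\tau\to0.
\]
\end{lemma}

\begin{proof}
The claim is trivial for $z\in\operatorname{int}\Omega$. Put
\[
\Pi(z)=(z+T(z)F)\cap\Omega,\qquad \nu(\omega)=\frac{\nabla\varphi(\omega)}{\sigma_F(-\nabla\varphi(\omega))}\quad(\omega\in\bd\Omega).
\]
Then $\Pi$ has a closed graph, $\nu$ is continuous, and $\|\nu\|\le\|F^\circ\|$.

Let $z\notin\Omega$ and $\omega=z+T(z)f\in\Pi(z)$ with $f\in F$. By minimality of $T(z)$, the convex set $z+T(z)F$ misses $\operatorname{int}\Omega$. So $\varphi$ attains its minimum $0$ over this set at $\omega$, and $f$ minimizes $\la\nabla\varphi(\omega),\cdot\ra$ over $F$. Hence
\begin{equation}\label{nuf}
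\la\nu(\omega),f\ra=-1.
\end{equation}
The equation $\varphi(z'+t(z')f)=0$ therefore defines a $C^1$ function near $z$, with $t(z)=T(z)$ and $\nabla t(z)=\nu(\omega)$. Since $T\le t$ near $z$, the claimed inequality holds for $\zeta=\nu(\omega)$ and every $h$. In particular, $\nabla T(z)=\nu(\omega)$ whenever the gradient exists. The gradient formula now gives $\partial T(z)\subset\conv\nu(\Pi(z))$, which proves the claim for $z\notin\Omega$.

For $z\in\bd\Omega$, the gradient formula with $N=\bd\Omega$ gives $\partial T(z)\subset[0,1]\,\nu(z)$. Thus $\la\zeta,h\ra=0$. Since $h$ is tangent to $\bd\Omega$, we have $T(z+\tau h)\le\|F^\circ\|\dist(z+\tau h,\Omega)=o(|\tau|)$.
\end{proof}

\begin{lemma}\label{C2}
The minimal time function of a $2$-smooth target is DC.
\end{lemma}

\begin{proof}
Keep the preceding notation. By Taylor's formula and compactness, there is $C_1>0$ such that $\omega+v\in\Omega$ whenever $\omega\in\bd\Omega$, $\|v\|\le1$ and $\la\nu(\omega),v\ra\le-C_1\|v\|^2$. Put $M=1+\|F\|(\|F^\circ\|+1)$ and $C=C_1M^2$.

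Let $z\notin\Omega$, $\omega=z+T(z)f\in\Pi(z)$ and $\|h\|\le\min\{1/C,1/M\}$. Set
\[
\mu=\max\{-T(z),\ \la\nu(\omega),h\ra+C\|h\|^2\},\qquad v=h+\mu f.
\]
Then $|\mu|\le(\|F^\circ\|+1)\|h\|$, so $\|v\|\le M\|h\|\le1$. By \eqref{nuf}, $\la\nu(\omega),v\ra\le-C\|h\|^2\le-C_1\|v\|^2$. Thus $z+h+(T(z)+\mu)f\in\Omega$, and so
\begin{equation}\label{quad}
T(z+h)\le\big(T(z)+\la\nu(\omega),h\ra+C\|h\|^2\big)_+ .
\end{equation}
Since $T$ is Lipschitz, \eqref{quad} holds for all $h$ once $C$ is enlarged. Define
\[
Q(y)=\inf\{T(z)+\la\nu(\omega),y-z\ra+C\|y-z\|^2\mid z\notin\Omega,\ \omega\in\Pi(z)\}.
\]
The function $Q-C\|\cdot\|^2$ is finite and concave, so $Q$ is DC. The choice $z=y$ and \eqref{quad} show that $Q=T$ outside $\Omega$. Hence $T(y)\in\{0,Q(y)\}$ for all $y$. A continuous selection from finitely many DC functions is DC \cite[Lemma~4.8]{VZ}.
\end{proof}

The last two lemmas come from Morse--Sard theory \cite{Bates,Moreira,Morse}. We prove them in the form needed here.

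\begin{lemma}\label{holder}
Let $n\ge1$, $W\subset\R^n$, $\gamma\ge1$ and $\vartheta:W\to\R^p$. Then $\Hm^{n/\gamma}(\vartheta(W))=0$ in each of the following cases, where $w'\to w$ within $W$:
\begin{enumerate}[{\rm(a)}]
\item $\|\vartheta(w')-\vartheta(w)\|=o(\|w'-w\|^\gamma)$ for every $w\in W$;
\item $\gamma>1$ and $\|\vartheta(w')-\vartheta(w)\|=O(\|w'-w\|^\gamma)$ for every $w\in W$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that $W$ is bounded. Let $W_{C,l}$ be the set of $w\in W$ such that
\begin{equation}\label{hol}
\|\vartheta(w')-\vartheta(w)\|\le C\|w'-w\|^\gamma
\end{equation}
for all $w'\in W$ with $\|w'-w\|<1/l$. By the definition of Hausdorff measure,
\begin{equation}\label{img}
\Hm^{n/\gamma}(\vartheta(W'))\le C^{n/\gamma}\Hm^n(W')\quad\text{for all }W'\subset W_{C,l}.
\end{equation}

(a) For each $C>0$, the sets $W_{C,l}$ increase to $W$. Hausdorff outer measure is regular, hence continuous along increasing sequences of arbitrary sets. So $\Hm^{n/\gamma}(\vartheta(W))\le C^{n/\gamma}\Hm^n(W)$. Let $C\to0$.

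(b) Split each $W_{l,l}$ into finitely many sets of diameter less than $1/l$, and extend $\vartheta$ to their closures. This reduces the claim to the case where $W$ is compact and \eqref{hol} holds for all $w,w'\in W$. By \eqref{img}, we may ignore the points of $W$ that are not Lebesgue density points.

Let $w$ be a density point and $N\ge1$. If $w'\in W$ and $\ell=\|w'-w\|$ is small, then each ball $\B[w+\frac jN(w'-w);\ell/N]$, $0<j<N$, meets $W$. So $w$ is joined to $w'$ by $N$ steps in $W$, each of length at most $3\ell/N$. This gives $\|\vartheta(w')-\vartheta(w)\|\le3^\gamma CN^{1-\gamma}\ell^\gamma$. Since $N$ is arbitrary, (a) applies to the set of density points.
\end{proof}

\begin{lemma}\label{morse}
Let $U\subset\R^p\times\R^n$ be open, $A\subset U$, $r\ge0$ an integer, and $0<\alpha\le1$. Then $A$ is a countable union of sets $\psi(A')$ with the following properties.
\begin{enumerate}[{\rm(a)}]
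\item $\psi:U'\to U$ is a $C^1$ mapping of the form $\psi(a,z)=(a,s(a,z))$, where $U'\subset\R^p\times\R^{n'}$ is open, $0\le n'\le n$, and $A'\subset U'$.
\item If $g\in C^{r,\alpha}_{\rm loc}(U)$ vanishes on $A$ and $(a,z)\in A'$, then $g(\psi(a,z'))=O(\|z'-z\|^{r+\alpha})$ as $z'\to z$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $n+r$. If $n=0$ or $r=0$, take the identity. Otherwise, let $A_0$ be the set of $(a,s)\in A$ at which $\nabla_sg=0$ for every $g\in C^{r,\alpha}_{\rm loc}(U)$ that vanishes on $A$.

Apply the induction hypothesis to $A_0$ and $r-1$. For $g$ as in (b), the components of $\nabla_sg$ belong to $C^{r-1,\alpha}_{\rm loc}(U)$ and vanish on $A_0$. Hence $\nabla_z(g\circ\psi)(a,z')=O(\|z'-z\|^{r-1+\alpha})$ for $(a,z)\in A'$. Integrating from $z$ to $z'$ gives (b).

By the implicit function theorem, near each point of $A\setminus A_0$ the set $A$ lies in the image of a $C^{r,\alpha}_{\rm loc}$ mapping $\chi$ of the form in (a), with $n'=n-1$. Countably many such images cover $A\setminus A_0$. Apply the induction hypothesis to $\chi^{-1}(A)$ and $r$, and compose the resulting mappings with $\chi$. Property (b) follows because $g\circ\chi$ is of class $C^{r,\alpha}_{\rm loc}$ and vanishes on $\chi^{-1}(A)$.
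\end{proof}

\section{Transversality along paths}\label{trans}

\subsection{Smooth hypersurfaces}

Consider a point lying on several moving hypersurfaces. The next theorem shows that, outside a small set of times, every such point can move so as to stay on all of them to first order. For smooth paths this can be deduced from the Morse--Sard theorem. Here the path is arbitrary, and no smoothness of the hypersurfaces is lost.

\begin{theorem}\label{T1}
Let $d\ge2$ and $\gamma\ge1$, let $\varphi_i:\R^p\times\R^d\to\R$, $i\in I$, be $\gamma$-smooth, and let $a(\cdot)$ be a path in $\R^p$. Call $t$ \emph{singular} if $\dot a(t)$ exists and there are $x\in\R^d$ and $B\subset I$ such that, at the point $(a(t),x)$, we have $\varphi_i=0$ and $\nabla_x\varphi_i\ne0$ for all $i\in B$, and the system
\begin{equation}\label{lin}
\la\nabla_a\varphi_i,\dot a(t)\ra+\la\nabla_x\varphi_i,y\ra=0\qquad(i\in B)
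\end{equation}
has no solution $y\in\R^d$. Then the set of singular times is $\Hm^{(d-1)/\gamma}$-null.
\end{theorem}

\begin{proof}
We first reduce to a single function. For nonempty $B_0\subset I$, let $M(B_0)$ be the set where the functions $\varphi_i$, $i\in B_0$, vanish and have linearly independent $x$-gradients. By the implicit function theorem, $M(B_0)$ is the union of the images of countably many $\gamma$-smooth mappings
\[
\chi(a,s)=(a,X(a,s)),\qquad s\in\R^n,\quad n=d-|B_0|\le d-1,
\]
defined on open sets. Fix these mappings.

Let $t$, $x$, $B$ be as in the statement. Choose $B_0\subset B$ whose $x$-gradients form a basis of $Y=\operatorname{span}\{\nabla_x\varphi_i\mid i\in B\}$, and write $(a(t),x)=\chi(a(t),s)$. Differentiating the identities $\varphi_i\circ\chi=0$, $i\in B_0$, shows two things. The range of $D_sX$ is orthogonal to $Y$, and $y=D_aX\,\dot a(t)$ satisfies the equations \eqref{lin} with $i\in B_0$. This $y$ must violate the equation for some $i_0\in B$. So $\Phi=\varphi_{i_0}\circ\chi$ satisfies
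\begin{equation}\label{crit}
\Phi=0,\qquad\nabla_s\Phi=0,\qquad\la\nabla_a\Phi,\dot a(t)\ra\ne0\qquad\text{at }(a(t),s).
\end{equation}
Only countably many functions $\Phi$ occur. It suffices to fix one and consider the times for which \eqref{crit} holds with some $s$.

Let $A=\{\Phi=0,\ \nabla_s\Phi=0\}$. If $\gamma=r+\alpha>1$, apply Lemma~\ref{morse} and fix one of the sets $\psi(A')$. If $\gamma=1$, let $\psi$ be the identity and $A'=A$. The function $\Psi=\Phi\circ\psi$ is $C^1$. At each $(a,z)\in A'$ we have $\Psi=0$ and $\nabla_a\Psi=(\nabla_a\Phi)\circ\psi$, and
\begin{equation}\label{flat}
\Psi(a,z')=O(\|z'-z\|^\gamma)\quad\text{as }z'\to z,
\end{equation}
with $o$ in place of $O$ when $\gamma=1$. It remains to estimate the set $Z$ of times $t$ for which there is $z_t$ with
\[
(a(t),z_t)\in A',\qquad c_t:=\la\nabla_a\Psi(a(t),z_t),\dot a(t)\ra\ne0.
\]

Let $t\in Z$. Since $\Psi$ is $C^1$ and $\dot a(t)$ exists,
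\[
\Psi(a(t'),z')-\Psi(a(t),z')=(c_t+o(1))(t'-t)\quad\text{as }(t',z')\to(t,z_t).
\]
For $t'\in Z$ and $z'=z_{t'}$, the first term vanishes. Hence there is an integer $N=N(t)$ such that
\begin{equation}\label{ctrl}
|t'-t|\le N\,|\Psi(a(t),z_{t'})|\quad\text{if }t'\in Z,\ |t'-t|<1/N,\ \|z_{t'}-z_t\|<1/N.
\end{equation}
Split $Z$ into countably many sets, each having a constant value of $N$ and diameter less than $1/N$. On each of them, \eqref{ctrl} shows that $t\mapsto z_t$ is injective. By \eqref{flat} and \eqref{ctrl}, the inverse mapping satisfies the hypothesis of Lemma~\ref{holder} on a subset of $\R^{n'}\subset\R^{d-1}$. Therefore $\Hm^{(d-1)/\gamma}(Z)=0$.
\end{proof}

\subsection{Convex functions}

In the nonsmooth counterpart, monotonicity of the subdifferential takes the place of Taylor expansion.

\begin{theorem}\label{T2}
Let $G:\R^p\times\R^N\to\R$ be convex, let $R\subset\R^N$ be an affine subspace of dimension $n\ge1$, and let $a(\cdot)$ be a path in $\R^p$. Let $Z(G,R)$ be the set of times $t$ such that $\dot a(t)$ exists and, for some $x\in\R^N$, $\zeta\in R$ and $q,\hat q\in\R^p$,
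\[
(q,\zeta),\ (\hat q,\zeta)\in\partial G(a(t),x),\qquad\la q-\hat q,\dot a(t)\ra\ne0.
\]
Then $\Hm^{n/2}(Z(G,R))=0$.
\end{theorem}

\begin{proof}
For each such $t$ choose $x_t,\zeta_t,q_t,\hat q_t$, ordered so that $\la\hat q_t,\dot a(t)\ra<\la q_t,\dot a(t)\ra$. There are rationals $\alpha<\beta$ and an integer $l$ such that
\[
\frac{\la\hat q_t,a(t')-a(t)\ra}{t'-t}\le\alpha<\beta\le\frac{\la q_t,a(t')-a(t)\ra}{t'-t}\quad\text{for }0<|t'-t|<1/l.
\]
It suffices to treat a set of times with common values of $\alpha,\beta,l$ and diameter less than $1/l$. For $t<t'$ in this set, monotonicity of $\partial G$ gives
\[
0\le\la\hat q_{t'}-q_t,a(t')-a(t)\ra+\la\zeta_{t'}-\zeta_t,x_{t'}-x_t\ra.
\]
Let $P$ be the orthogonal projection onto $R-R$, and put $w_t=P(x_t+\zeta_t)$. Then
\[
(\beta-\alpha)(t'-t)\le\la P(\zeta_{t'}-\zeta_t),P(x_{t'}-x_t)\ra\le\tfrac14\|w_{t'}-w_t\|^2.
\]
Thus $t$ is a function of $w_t$, and Lemma~\ref{holder}(b) applies with $\gamma=2$.
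\end{proof}

The following lemma turns this information into an estimate for a value function.

\begin{lemma}\label{minimax}
Let $g=G-H$, where $G,H:\R^p\times\R^N\to\R$ are convex. Let $(q,\zeta)\in\partial G(a,x)$, $(q',\zeta)\in\partial H(a,x)$ and $b\in\R^p$. Suppose that $\la\hat q,b\ra=\la q,b\ra$ whenever $(\hat q,\zeta)\in\partial G(a,x)$. Then
\[
\inf_{x'}g(a+\tau b,x')\le g(a,x)+\tau\la q-q',b\ra+o(|\tau|)\quad\text{as }\tau\to0.
\]
\end{lemma}

\begin{proof}
The hypothesis also holds for $-b$, so we may take $\tau>0$. Put
\[
\Lambda(y)=\max\{\la\hat q,b\ra+\la\hat\zeta-\zeta,y\ra\mid(\hat q,\hat\zeta)\in\partial G(a,x)\}.
\]
For each $y$, the formula for the directional derivative of $G$ and the subgradient inequality for $H$ give
\[
g(a+\tau b,x+\tau y)\le g(a,x)+\tau\big(\Lambda(y)-\la q',b\ra\big)+o(\tau).
\]
Since $\partial G(a,x)$ is compact and convex, the minimax theorem \cite[Corollary~37.3.2]{Rock} yields
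\[
\inf_y\Lambda(y)=\max\{\la\hat q,b\ra\mid(\hat q,\zeta)\in\partial G(a,x)\}=\la q,b\ra.\qedhere
\]
\end{proof}

\section{The envelope formula for the optimal value function}\label{env}

In this section $F$, $k$ and $m$ are arbitrary, and exceptional times refer to $(V,\Xi)$.

\subsection{Smooth targets}

\begin{theorem}\label{smooth}
If all targets are $\gamma$-smooth, then the exceptional times of every path form an $\Hm^{(d-1)/\gamma}$-null set. In particular, the envelope formula holds if $\gamma\ge d-1$.
\end{theorem}

\begin{proof}
Write $\Omega^i=\{\varphi^i\le0\}$ and apply Theorem~\ref{T1} to $\varphi_i(a,x)=\varphi^i(x-a^i)$. Let $t$ be a nonsingular time at which $b=\dot a(t)$ exists. Let $\xi\in\Xi(a(t))$ come from an optimal pair $(x,\pi)$, and put $z^i=x^{\pi(i)}-a^i(t)$. Since $t$ is not singular, there are $y^1,\dots,y^k\in\R^d$ such that
\[
\la\nabla\varphi^i(z^i),\,y^{\pi(i)}-b^i\ra=0\quad\text{whenever }z^i\in\bd\Omega^i.
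\]
Using the facilities $x^j+\tau y^j$ and the assignment $\pi$, we obtain
\[
\begin{aligned}
V(a(t+\tau))&\le\sum_{i\in I}T_i\big(z^i+\tau(y^{\pi(i)}-b^i)\big)+o(|\tau|)&&(\text{since each $T_i$ is Lipschitz})\\
&\le V(a(t))-\tau\sum_{i\in I}\la\xi^i,y^{\pi(i)}-b^i\ra+o(|\tau|)&&(\text{by Lemma~\ref{C1}})\\
&=V(a(t))+\tau\la\xi,b\ra+o(|\tau|)&&(\text{by \eqref{equil}}).
\end{aligned}
\]
So $t$ is not exceptional. The last assertion follows from Remark~\ref{null}.
\end{proof}

\begin{remark}\label{disjoint}
Theorem~\ref{smooth} covers $C^\infty$ targets in every dimension. If the translated targets are pairwise disjoint at time $t$, then \eqref{lin} has at most one equation, so $t$ is not singular. Thus $C^1$ targets that stay disjoint have no exceptional times.
\end{remark}

\subsection{Targets with DC minimal time functions}

A direct application of Theorem~\ref{T2} would give the exponent $d/2$. The additive structure of \eqref{V} saves one dimension, which brings $d=3$ within reach.

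\begin{theorem}\label{dc}
If all functions $T_i$ are DC, then the exceptional times of every path form an $\Hm^{(d-1)/2}$-null set. In particular, the envelope formula holds if $d\le3$.
\end{theorem}

\begin{proof}
Write $T_i=G_i-H_i$ with $G_i,H_i$ convex. For $C\subset I$ and $x\in\R^d$, put $G_C(a,x)=\sum_{i\in C}G_i(x-a^i)$, and define $H_C$ in the same way. Call $g\in\R^{dm}$ \emph{admissible} at $(a,x)$ if $g^i\in\partial G_i(x-a^i)$ for $i\in C$ and $g^i=0$ otherwise. Then
\[
\partial G_C(a,x)=\Big\{\Big(-g,\sum_ig^i\Big)\ \Big|\ g\text{ is admissible at }(a,x)\Big\}.
\]
Let $Z$ be the union of the sets $Z(G_C,R)$ over all $C\subset I$ and all hyperplanes $R=\{\zeta\in\R^d\mid\zeta_l=\rho\}$ with $1\le l\le d$ and $\rho\in\mathbb Q$. By Theorem~\ref{T2}, $Z$ is $\Hm^{(d-1)/2}$-null.

Let $t\notin Z$ be such that $b=\dot a(t)$ exists. We claim that if $g,\hat g$ are admissible at the same point $(a(t),x)$, then
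\begin{equation}\label{claim}
\sum_ig^i=\sum_i\hat g^i\quad\Longrightarrow\quad\la g-\hat g,b\ra=0.
\end{equation}
Suppose not, and let $\zeta$ be the common sum. Choose $i$ and $l$ with $g^i_l\ne\hat g^i_l$. For $\lambda\in[0,1]$, obtain $g_\lambda$ from $g$ by replacing only $g^i$ with $g^i+\lambda(\hat g^i-g^i)$. The vectors $(g+g_\lambda)/2$ and $(\hat g+g_\lambda)/2$ are admissible, and their difference is not orthogonal to $b$. They have the common sum $\zeta+\frac\lambda2(\hat g^i-g^i)$, whose $l$th coordinate is rational for a suitable $\lambda$. Hence $t\in Z$, a contradiction.

Now let $\xi\in\Xi(a(t))$ come from an optimal pair $(x,\pi)$. By the sum rule, $-\xi^i=g^i-h^i$, where $g^i$ and $h^i$ are subgradients of $G_i$ and $H_i$ at $x^{\pi(i)}-a^i(t)$. For $C=\pi^{-1}(j)$, condition \eqref{equil} gives $\sum_{i\in C}g^i=\sum_{i\in C}h^i$. By \eqref{claim}, Lemma~\ref{minimax} applies to $G_C-H_C$ at $(a(t),x^j)$. It yields
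\[
\inf_{x'\in\R^d}\sum_{i\in C}T_i(x'-a^i(t)-\tau b^i)\le\sum_{i\in C}T_i(x^j-a^i(t))+\tau\sum_{i\in C}\la\xi^i,b^i\ra+o(|\tau|).
\]
Summing over $j$ and using the Lipschitz continuity of $V$, we obtain \eqref{super}. So $t$ is not exceptional.
\end{proof}

\begin{remark}
For every $F$, the hypothesis of Theorem~\ref{dc} holds for convex targets, whose minimal time functions are convex. It holds for $2$-smooth targets by Lemma~\ref{C2}. It is also preserved by finite unions, since a minimum of DC functions is DC. In particular, it covers nonconvex polygons and polyhedra. For the Euclidean dynamics it also holds for sets of positive reach; see \cite[(4.5)]{PZ}. These types of targets may be mixed freely.
\end{remark}

\section{Universality of the optimal value function}\label{univ}

We now turn to the other side of the thresholds. The key step is to write an arbitrary Lipschitz function as a minimax of smooth functions.

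\begin{proposition}\label{rep}
Let $1<\gamma<n/p$, and let $u:[0,1]^p\to\R$ be $L$-Lipschitz with $L>0$. Let $\eta_0,\dots,\eta_p$ be the vertices of a simplex containing $\B[0;L]$. Then there are a compact set $E\subset\R^n$ and $\gamma$-smooth, $1$-Lipschitz functions $h_0,\dots,h_p$ on $\R^n$, constant outside a compact set, such that for every $\theta\in[0,1]^p$:
\begin{enumerate}[{\rm(a)}]
\item $\max_j\big(h_j(s)+\la\eta_j,\theta\ra\big)\ge u(\theta)$ for all $s\in\R^n$;
\item there is $e\in E$ with $h_j(e)+\la\eta_j,\theta\ra=u(\theta)$ and $\nabla h_j(e)=0$ for all $j$.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $\lambda=2^{-n/\gamma}<2^{-p}$. Fix a bijection $\iota$ from $\mathcal D=\{0,\dots,2^p-1\}^n$ onto $\{0,\dots,2^n-1\}^p$, and define
\begin{equation}\label{cantor}
E=\Big\{\sum_{l\ge1}\lambda^l\delta_l\ \Big|\ \delta_l\in\mathcal D\Big\},\qquad
\phi\Big(\sum_{l\ge1}\lambda^l\delta_l\Big)=\sum_{l\ge1}\lambda^{\gamma l}\iota(\delta_l).
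\end{equation}
If two digit sequences first differ at the index $l$, then the corresponding points satisfy
\[
\|e-e'\|\ge\frac{1-2^p\lambda}{1-\lambda}\,\lambda^l,\qquad\|\phi(e)-\phi(e')\|\le\sqrt p\,2^n\lambda^{\gamma l}.
\]
So $\phi$ is well defined and $\|\phi(e)-\phi(e')\|\le C\|e-e'\|^\gamma$. Since $\lambda^\gamma=2^{-n}$, expansion in base $2^n$ shows that $\phi(E)=[0,1]^p$.

The functions $w_j(e)=u(\phi(e))-\la\eta_j,\phi(e)\ra$ therefore satisfy $|w_j(e)-w_j(e')|\le C'\|e-e'\|^\gamma$. This is Whitney's compatibility condition of order $\gamma$ for the jet $(w_j,0,\dots,0)$. By Whitney's extension theorem \cite[Chapter~VI, Theorem~4]{Stein}, $w_j$ has a $\gamma$-smooth extension to $\R^n$, still denoted by $w_j$, with
\begin{equation}\label{taylor}
|w_j(s)-w_j(e)|\le C''\|s-e\|^\gamma\qquad(s\in\R^n,\ e\in E).
\end{equation}

Let $\Delta$ be the regularized distance to $E$ \cite[Chapter~VI, Theorem~2]{Stein}. It is comparable to $\dist(\cdot,E)$ and smooth off $E$, and its derivatives of order $l$ are $O(\dist(\cdot,E)^{1-l})$. Hence the derivatives of order $l$ of $\Delta^\gamma$ are $O(\dist(\cdot,E)^{\gamma-l})$. It follows that $\Delta^\gamma$ is $\gamma$-smooth on $\R^n$ and vanishes on $E$ together with its gradient. Choose a smooth, compactly supported $\chi:\R^n\to[0,1]$ equal to $1$ near $E$, and set
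\[
h_j=\chi\,(w_j+M\Delta^\gamma)+(1-\chi)\max_Ew_j.
\]
Then $h_j=w_j$ and $\nabla h_j=0$ on $E$. So (b) holds for any $e$ with $\phi(e)=\theta$.

If $M$ is large, \eqref{taylor} gives $h_j(s)\ge w_j(e)$ whenever $e$ is a point of $E$ nearest to $s$. Therefore
\begin{equation}\label{lower}
\max_j\big(h_j(s)+\la\eta_j,\theta\ra\big)\ge u(\phi(e))+\max_j\la\eta_j,\theta-\phi(e)\ra\ge u(\phi(e))+L\|\theta-\phi(e)\|.
\end{equation}
The last expression is at least $u(\theta)$, which proves (a). Finally, replace $h_j(s)$ by $h_j(s/N)$ and $E$ by $NE$. For large $N$, the new functions are $1$-Lipschitz.
\end{proof}

\begin{theorem}\label{universal}
Let $F$ and $k$ be arbitrary, and let $1<\gamma<(d-1)/p$. For every Lipschitz function $u:[0,1]^p\to\R$, there are $m=k+2p+2$ targets, a linear mapping $A:\R^p\to\R^{dm}$ and a constant $c$ such that
\[
V(A\theta)=c+u(\theta)\quad\text{for all }\theta\in[0,1]^p.
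\]
Each target is $\gamma$-smooth and diffeomorphic to a closed ball.
\end{theorem}

\begin{proof}
Rescaling $F$ multiplies $V$ by a constant, so we may assume $\|F\|=1$. Choose orthonormal coordinates $x=(s,y)\in\R^{d-1}\times\R$ in which $(0,1)\in F$. Then $T_F(x,\Omega)\ge\dist(x,\Omega)$, and upward motion at unit speed is allowed.

Take $E$, $h_j$ and $\eta_j$ from Proposition~\ref{rep} with $n=d-1$, and let $c>\max|u|$. Let $\beta:\R^{d-1}\to[0,\infty)$ be smooth, convex and coercive, and equal to zero on $E$. The set
\[
K=\{(s,y)\mid\beta(s)+(y+1)^2\le1\}
\]
is a smooth convex body with $E\times\{0\}\subset K\subset\{y\le0\}$. Define
\[
\begin{aligned}
\Omega_j(\theta)&=\{(s,y)\mid(s,\ y+h_j(s)+\la\eta_j,\theta\ra)\in K\},\qquad j=0,\dots,p,\\
\Omega_*&=\{(s,y)\mid(s,\ c-y)\in K\}.
\end{aligned}
\]
These sets are images of $K$ under $\gamma$-smooth diffeomorphisms of $\R^d$. Moreover, $\Omega_j(\theta)$ is the translate of $\Omega_j(0)$ by $(0,-\la\eta_j,\theta\ra)$.

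Suppose first that $k=1$. Use each $\Omega_j(\theta)$ twice and $\Omega_*$ once. The function $y+h_j(s)+\la\eta_j,\theta\ra$ is $\sqrt2$-Lipschitz in $(s,y)$ and nonpositive on $\Omega_j(\theta)$. Also $\Omega_*\subset\{y\ge c\}$. By Proposition~\ref{rep}(a), the cost of any $x=(s,y)$ satisfies
\[
2\sum_{j=0}^pT_F(x,\Omega_j(\theta))+T_F(x,\Omega_*)\ge\max_j\big(y+h_j(s)+\la\eta_j,\theta\ra\big)+(c-y)\ge c+u(\theta).
\]
For $e$ as in Proposition~\ref{rep}(b), the point $(e,-u(\theta))$ lies in every $\Omega_j(\theta)$. It reaches $(e,c)\in\Omega_*$ in time $c+u(\theta)$. So the optimal value equals $c+u(\theta)$.

If $k>1$, add $k-1$ fixed balls. Place them at distance greater than $4c$ from one another, from $\Omega_*$, and from all $\Omega_j(\theta)$ with $\theta\in[0,1]^p$. Putting one facility in each ball shows that the value is at most $c+u(\theta)\le2c$. In an optimal pair, each target is thus within distance $2c$ of its facility, so a facility that serves a ball serves nothing else. Only one facility remains for the original targets, and the value is again $c+u(\theta)$.
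\end{proof}

We can now state the main result.

\begin{theorem}\label{main}
Fix $d\ge2$, a dynamics set $F\subset\R^d$, and $k\ge1$.
\begin{enumerate}[{\rm(a)}]
\item Let $\gamma\ge1$. The envelope formula holds for all finite families of $\gamma$-smooth targets if and only if $\gamma\ge d-1$.
\item The envelope formula holds for all finite families of targets with DC minimal time functions if and only if $d\le3$.
\end{enumerate}
When the condition in {\rm(a)} or {\rm(b)} fails, every Lipschitz function on $[0,1]$ has the form $t\mapsto V(tb)-c$ for some $k+4$ targets of the corresponding class, some $b\in\R^{d(k+4)}$ and some $c\in\R$.
\end{theorem}

\begin{proof}
Sufficiency is proved in Theorems~\ref{smooth} and \ref{dc}. The last assertion follows from Theorem~\ref{universal} with $p=1$. In case (a), use any exponent strictly between $\gamma$ and $d-1$. In case (b), use the exponent $2<d-1$ and Lemma~\ref{C2}.

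For necessity, take a measurable set $Z\subset[0,1]$ such that both $Z$ and its complement have positive measure in every subinterval. The function $u(t)=\int_0^t\mathbf 1_Z$ has $\partial u(t)=[0,1]$ for all $t\in(0,1)$. By Lemma~\ref{conseq}(b), the envelope formula fails for any problem that realizes $u$.
\end{proof}

\begin{remark}
The targets in Theorem~\ref{universal} intersect one another, and Remark~\ref{disjoint} shows that this is unavoidable. For $d=2$, the $C^1$ assumption cannot be relaxed to a Lipschitz one. Indeed, take $E=[0,1]$ and $h_j(s)=u(Ps)-\eta_jPs$, where $P$ is the projection onto $[0,1]$, and dilate as before. The proof of Theorem~\ref{universal} then realizes $u$ with bi-Lipschitz images of a disc.
\end{remark}

The exponent in Theorem~\ref{smooth} is also optimal above the threshold.

\begin{example}
Let $n=d-1\le\gamma$, $\gamma>1$ and $k=p=1$. Use \eqref{cantor} with an arbitrary $\lambda\in(0,1/2)$. Then $Z=\phi(E)\subset[0,1)$ is a self-similar Cantor set. Its dimension is $n\log2/(\gamma\log(1/\lambda))$, which tends to $(d-1)/\gamma$ as $\lambda\to1/2$. Repeat the construction with $u=0$ and $L=1$. By \eqref{lower},
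\[
V(tb)\ge c+\dist(t,Z)\quad\text{on }[0,1],\qquad V(tb)=c\quad\text{on }Z.
\]
If \eqref{super} held at some $t\in Z\setminus\{0\}$, it would force $\dist(t+\tau,Z)=o(|\tau|)$. This is impossible, because for every $l$ the set $Z$ has a gap of length comparable to $\lambda^{\gamma l}$ within distance $\lambda^{\gamma l}$ of $t$. So every point of $Z\setminus\{0\}$ is exceptional.
\end{example}

\section{Nonlinear and DC programs}\label{prog}

\subsection{Nonlinear programs}

Let $n\ge2$, let $g_0,\dots,g_m:\R^p\times\R^n\to\R$ be $C^1$, and put
\[
v(a)=\inf\{g_0(a,x)\mid g_i(a,x)\le0\text{ for all }i\in I\}.
\]
Assume that the Mangasarian--Fromovitz condition holds at every optimal solution. That is, there is $z$ with $\la\nabla_xg_i,z\ra<0$ for all active constraints. Assume also that $v$ is finite and locally Lipschitz; this is automatic if the feasible sets are nonempty and locally uniformly bounded \cite{GD}. Let $D(a)$ be the set of vectors
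\[
\nabla_ag_0(a,x)+\sum_{i\in I}\lambda_i\nabla_ag_i(a,x),
\]
where $x$ is optimal and $\lambda$ is a Karush--Kuhn--Tucker multiplier at $x$.

\begin{theorem}\label{nlp}
If $g_1,\dots,g_m$ are $\gamma$-smooth with $\gamma\ge n-1$, then the envelope formula holds for $(v,D)$. If $1\le\gamma<n-1$, then every Lipschitz function on $[0,1]$ is the value function of such a program with a linear objective and two $\gamma$-smooth constraints, perturbed only on the right-hand side. For this program and the path $a(t)=t$, \eqref{EF} fails at every $t\in(0,1)$.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{T1} to the constraints. Let $t$ be a nonsingular time at which $b=\dot a(t)$ exists, and let $\xi\in D(a(t))$ come from $(x,\lambda)$. The active constraints have nonzero $x$-gradients, so their system \eqref{lin} has a solution $y$. For each $\varepsilon>0$ and all small $|\tau|$, the point $x+\tau y+\varepsilon|\tau|z$ is feasible for $a(t+\tau)$. By the multiplier rule and \eqref{lin},
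\[
\la\nabla_ag_0,b\ra+\la\nabla_xg_0,y\ra=\la\nabla_ag_0,b\ra-\sum_i\lambda_i\la\nabla_xg_i,y\ra=\la\xi,b\ra.
\]
Hence $v(a(t+\tau))\le v(a(t))+\tau\la\xi,b\ra+\varepsilon|\tau|\la\nabla_xg_0,z\ra+o(|\tau|)$. Since $\varepsilon$ is arbitrary, \eqref{super} holds, and Remark~\ref{null} applies.

For the second assertion, apply Proposition~\ref{rep} in $\R^{n-1}$, with $p=1$ and an exponent strictly between $\gamma$ and $n-1$. Minimize $y$ over $(s,y)\in\R^n$ subject to $h_j(s)-y\le-\eta_ja$ for $j=0,1$. The direction $z=(0,1)$ verifies the constraint qualification. The value function is Lipschitz and equals $u$ on $[0,1]$. By Proposition~\ref{rep}(b), $D(t)$ contains the two distinct numbers $\eta_0$ and $\eta_1$.
\end{proof}

\subsection{DC programs}

By a \emph{DC program in $n$ variables} we mean a problem $v(a)=\min_{x\in\R^n}g(a,x)$, where $g$ is DC on $\R^p\times\R^n$ and the solution sets $S(a)$ are nonempty and locally uniformly bounded. Then $v$ is locally Lipschitz. As in \cite{Pa}, we consider
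\[
D(a)=\{\xi\mid(\xi,0)\in\partial g(a,x)\text{ for some }x\in S(a)\}.
\]

\begin{theorem}\label{dcp}
Let $n\ge1$.
\begin{enumerate}[{\rm(a)}]
\item The envelope formula holds for all DC programs in $n$ variables if and only if $n\le2$.
\item Every Lipschitz function on $[0,1]^p$ is the restriction of the value function of a DC program in $n$ variables if and only if $n\ge2p+1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $g=G-H$ with $G,H$ convex. If $(\xi,0)\in\partial g(a,x)$, then $\xi=q-q'$ with $(q,\zeta)\in\partial G(a,x)$ and $(q',\zeta)\in\partial H(a,x)$. By Lemma~\ref{minimax} and the Lipschitz continuity of $v$, every exceptional time lies in $Z(G,\R^n)$. For $n\le2$ this set is Lebesgue null by Theorem~\ref{T2}. This proves sufficiency in (a).

Let $n\ge2p+1$. Apply Proposition~\ref{rep} with $\gamma=2$, choose $R>\max_{e\in E}\|e\|$, and put
\[
g(a,x)=\max_j\big(h_j(x)+\la\eta_j,a\ra\big)+(\|x\|-R)_+.
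\]
The functions $h_j$ are bounded and have Lipschitz gradients. Hence $g(a,x)+C\|x\|^2$ is convex for large $C$, and $g$ defines a DC program. Its value on $[0,1]^p$ is $u$, which proves sufficiency in (b). For $p=1$, Proposition~\ref{rep}(b) gives $\eta_0,\eta_1\in D(t)$ for all $t\in[0,1]$. This proves necessity in (a).

Finally, let $n\le2p$. Take a Cantor set of positive length in $(0,1)$, let $Z_1$ be the set of midpoints of its bounded gaps, and put $Z=Z_1^p$. Every point of $Z$ is isolated in $Z$, while the closure of $Z$ has positive measure. Suppose that $u=\dist(\cdot,Z)$ is the value function of $g=G-H$ on $[0,1]^p$.

For $a\in Z$ choose $x_a\in S(a)$ and $(q_a,\zeta_a)\in\partial H(a,x_a)$. These vectors are bounded uniformly in $a$. For $a'$ near $a$ we have $u(a')=\|a'-a\|$, and so, for every $x$,
\[
G(a',x)\ge H(a',x)+u(a')\ge G(a,x_a)+\la q_a,a'-a\ra+\la\zeta_a,x-x_a\ra+\|a'-a\|.
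\]
Since $G$ is convex, it follows that $\B[q_a;1]\times\{\zeta_a\}\subset\partial G(a,x_a)$.

Split $Z$ into finitely many classes in each of which $\|q_a-q_{a'}\|\le1$. Let $a\ne a'$ be in the same class, and put $e=(a'-a)/\|a'-a\|$ and $w_a=x_a+\zeta_a$. Monotonicity of $\partial G$, applied to $(q_a+e,\zeta_a)$ and $(q_{a'}-e,\zeta_{a'})$, gives
\[
\|a'-a\|\le\la\zeta_{a'}-\zeta_a,x_{a'}-x_a\ra\le\tfrac14\|w_{a'}-w_a\|^2.
\]
So the mapping $w_a\mapsto a$ extends, with the same estimate, to a compact subset of $\R^n\subset\R^{2p}$. Its image contains the closure of the class and is $\Hm^p$-null by Lemma~\ref{holder}(b). As there are finitely many classes, the closure of $Z$ is a null set. This contradiction completes the proof.
\end{proof}

\section{Conclusion}\label{concl}

For translations of the targets in a generalized multi-source Weber problem, we have found the exact smoothness, and in the DC case the exact dimension, at which the optimality conditions determine the variation of the optimal value. On one side of each threshold, any equilibrium gives the correct derivative at almost every time of every motion. On the other side, the optimal value can be an arbitrary Lipschitz function. The thresholds depend on neither the dynamics nor the number of facilities. Our counterexamples use particular motions, and we do not know whether, in the same classes, $V$ can fail to be strictly differentiable on a set of positive measure in the full space $\R^{dm}$.

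\end{document}
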